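\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ind}{\mathbb I(i\in\cN)}

\title{\textbf{Short Proofs of Benign Overfitting in Single-Head Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magen, Shang, Xu, Frei, Hu and Vardi showed that single-head softmax attention can fit $n$ noisy labels and still generalize when the signal-to-noise ratio is $\Omega(1/\sqrt n)$. They proved this for two steps of gradient descent and for margin maximization. We prove each theorem in about a page, from two short lemmas. For margin maximization, one comparison between the optimum and a modified copy of itself replaces the KKT analysis and the search for optimal tokens. It also lowers the required dimension from order $n^2\log n$ to order $n$. The minimum-norm and harmful-overfitting theorems take a paragraph each. The published statements fail in some extreme parameter ranges, for which we give counterexamples.
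\end{abstract}

\section{Introduction}

A model overfits \emph{benignly} if it reproduces every training label, including corrupted ones, and yet predicts almost optimally on new data. Magen et al.~\cite{M} established this behavior for a softmax attention head whose input has one signal token and $T-1$ noise tokens. Their two main results concern gradient descent (GD) and the max-margin rule. The proof for GD estimates each attention gap separately. The proof for the max-margin rule estimates the KKT coefficients of several auxiliary SVMs, compares token selections case by case, and derives a rate of convergence for the margins.

This paper gives short, self-contained proofs of both results.
\begin{itemize}
\item Theorem~\ref{thm:gd} treats two steps of GD. All three iterates are read from one linear formula.
\item Theorem~\ref{thm:mm} treats the max-margin rule. We lower the signal scores of an optimal head to the level of the margin, and observe that optimality forbids this from saving much norm. No optimality conditions or auxiliary SVMs are used.
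\item Theorems~\ref{thm:mn} and~\ref{thm:harm} obtain the minimum-norm and low-SNR results by the same comparison.
\end{itemize}

\paragraph{Scope.} We refer to the arXiv version of \cite{M} that treats $T$ tokens. Its assumptions first fix a failure probability $\delta$ (and, for GD, a signal parameter $c_\rho$) and then choose a large constant $C$. If $C$ may depend on those parameters, we obtain both main theorems exactly as printed. Magen et al.\ ask for more, namely that $C$ depend only on a bound for $T$. With that uniformity, both theorems are false in extreme ranges (Appendix~\ref{app:counter}). Their proofs use the fact that about $\eta n$ labels are flipped, up to a small \emph{relative} error, which their hypotheses do not imply. We prove the uniform theorems under a weaker form of this tacit hypothesis, condition~\eqref{star} below. The max-margin theorem needs it only when the SNR exceeds $n^{100}$. One exponent in the GD bound must also change when $c_\rho>(\sqrt n/\eta)^{10}$. Remark~\ref{rem:gd} and Corollary~\ref{cor:mm} give the exact comparison.

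Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:gd} and~\ref{sec:mm} state the results, and Section~\ref{sec:ideas} explains the arguments. Complete proofs are in the appendix.

\subsection*{Related Work}

\textbf{Optimization in attention models.} Oymak et al.~\cite{O} analyzed the first few gradient steps of attention without label noise. Ataee Tarzanagh et al.~\cite{AT} related regularization paths to max-margin token selection. Comparing an optimum with a competitor that selects tokens up to an exponentially small error is their technique, and \cite{M} uses it too. There the competitor solves an SVM. Ours is built from the unknown optimum, which is the source of the simplification.

\textbf{Benign overfitting.} Karhadkar et al.~\cite{K} studied linear and leaky ReLU classifiers with $d=\Omega(n)$. We borrow two of their ideas: to control the noise by its singular values, and to argue that a vector of small norm cannot fit all clean samples through the noise. Sakamoto and Sato~\cite{SS} prove benign overfitting for long runs of GD on attention with a fixed head, which is a different learning rule.

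\textbf{Ideas retained from Magen et al.} We keep their account of the two GD steps and the scale of their step size. We also keep the form of their explicit interpolating vectors, and their observation that an attention vector cannot afford large logits on the noise of all clean samples. We use none of their lemmas.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations.} Fix $T\ge2$ and $\delta\in(0,1/2)$. The constants in $O(\cdot)$ depend only on $T$. We choose $\eps=\eps(T)>0$ small relative to these constants, and then $C=C(T)$ large. The symbol $C_1$ denotes a positive constant depending only on $T$. Taking the worst case over $T\le c_T$ gives constants that depend only on $c_T$, as in \cite{M}.

\subsection{Data Distribution}

Let $\mu_1,\mu_2\in\mathbb R^d$ be orthogonal vectors of norm $\rho$, and let $w_\perp$ denote the projection of $w$ onto $\{\mu_1,\mu_2\}^\perp$. A sample belongs to a uniformly random cluster $k\in\{1,2\}$. Its clean label is $\tilde y=1$ if $k=1$ and $\tilde y=-1$ if $k=2$. Its first token is $x_1=\mu_k$. The other tokens $x_\tau=\xi_\tau$, $2\le\tau\le T$, are independent standard Gaussian vectors in $\{\mu_1,\mu_2\}^\perp$. (The model ignores the order of the tokens.) The observed label $y$ is $\tilde y$, flipped independently with probability $\eta$. The signal-to-noise ratio is $\mathrm{SNR}=\rho/\sqrt d$.

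We draw $n$ independent samples $(X_i,y_i)$ with tokens $x_{i\tau}$. Let $\cC$ and $\cN$ index the clean and the flipped (\emph{noisy}) samples, and let $\cC_k,\cN_k$ be their parts in cluster $k$. Put
\[
\varphi^2=\frac{\eta n}{d}+\frac1{\rho^2},\qquad \psi^2=\frac{|\cN|}{d}+\frac1{\rho^2}.
\]
The following condition makes $\psi$ concentrate around $\varphi$. It is assumed only where stated.
\begin{equation}\label{star}
d\varphi^2=\eta n+d/\rho^2\ \ge\ C\log(1/\delta).\tag{$*$}
\end{equation}

\subsection{Attention Model}

For a head $v\in\mathbb R^d$ and an attention vector $p\in\mathbb R^d$, let
\[
f(X;v,p)=\sum_{\tau=1}^T s_\tau\ip v{x_\tau},\qquad s_\tau=\frac{e^{\ip p{x_\tau}}}{\sum_{\tau'}e^{\ip p{x_{\tau'}}}}.
\]
We call $y_i\ip v{x_{i\tau}}$ the \emph{score} of a training token and $\ip p{x_{i\tau}}$ its \emph{logit}. Thus $y_if(X_i;v,p)$ is a weighted average of the scores of sample $i$. Its minimum over $i$ is the \emph{margin} of $(v,p)$, and the pair \emph{interpolates} if the margin is positive. Write
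\[
a_1=\ip v{\mu_1},\qquad a_2=-\ip v{\mu_2}.
\]
The signal token has score $a_k$ on $\cC_k$ and $-a_k$ on $\cN_k$. Finally, let $\err(v,p)=\mathbb P(\tilde yf(X;v,p)\le0)$ for a fresh sample. The test error against the observed label $y$ is at most $\eta+\err(v,p)$.

\section{Benign Overfitting after Two Gradient Steps}\label{sec:gd}

Run GD with step size $\beta$ on $\frac1n\sum_i\log(1+e^{-y_if(X_i;v,p)})$, starting from $v_0=p_0=0$.

\begin{assumption}\label{as:gd}
We have $n\ge C\log(1/\delta)$, $d\ge Cn^2$, $\eta\le1/C$, and $\rho=c_\rho\sqrt{d/n}$ with $c_\rho\ge6(T-1)$. Condition~\eqref{star} holds. The step size lies in $[z,1.02z]$, where $z=c_\beta n/d$ and
\[
c_\beta=T\theta\sqrt{\frac{8.02\,T\log c_\rho}{(1+2\theta)h}},\qquad \theta=c_\rho^{-2},\qquad h=\frac{(T-1)\eta}2+\eps\theta .
\]
\end{assumption}

As required in \cite{M}, $c_\beta$ depends only on $\eta$, $c_\rho$ and $T$. The dimension condition is weaker than their $d\ge Cn^2\log(n/\delta)/\eta^2$.

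\begin{theorem}\label{thm:gd}
Under Assumption~\ref{as:gd}, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item The pair $(v_2,p_2)$ interpolates.
\item $\err(v_2,p_2)\le\exp\big(-C_1d/(nc_\rho^{0.2})\big)$. If $\beta\le1.01z$, the exponent $0.2$ can be replaced by $0.1$.
\item The attention weights under $p_2$ satisfy
\[
s_{i1}\ge\frac1{1+(T-1)c_\rho^{2.1}}\quad(i\in\cC),\qquad \sum_{\tau\ge2}s_{i\tau}\ge1-\frac1{1+(T-1)c_\rho^{2}}\quad(i\in\cN).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:gd}
The first and third items are those of \cite[Theorem~5]{M}. The error bound printed there is
\[
\exp(-\sqrt n/2)+\exp\big(-C_1\eta d/(c_\rho^{0.1}n^{1.5})\big).
\]
Ours is smaller whenever $c_\rho\le(\sqrt n/\eta)^{10}$ or $\beta\le1.01z$. Condition~\eqref{star} reads $n(\eta+c_\rho^{-2})\ge C\log(1/\delta)$. So if the constant in \cite{M} may depend on $c_\rho$, both \eqref{star} and the bound on $c_\rho$ follow from their hypotheses. Otherwise neither restriction can simply be dropped, for any choice of $c_\beta$ (Appendix~\ref{app:counter}).
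\end{remark}

\section{Benign Overfitting under Margin Maximization}\label{sec:mm}

Given $r,R>0$, the max-margin rule returns a solution of
\begin{equation}\label{mm}
\max_{\|v\|\le r,\ \|p\|\le R}\ \min_i\ y_if(X_i;v,p).
\end{equation}

\begin{assumption}\label{as:mm}
We have $n\ge C\log(1/\delta)$, $d\ge Cn$, $\eta\le1/C$ and $\rho\ge C\sqrt{d/n}$.
\end{assumption}

\begin{theorem}\label{thm:mm}
Under Assumption~\ref{as:mm}, with probability at least $1-\delta$, every solution $(v,p)$ of \eqref{mm} interpolates and satisfies:
\begin{itemize}
\item[(a)] $\err(v,p)\le\exp(-C_1/\psi^2)\le\exp(-C_1d/n)$, if $R\ge18\psi\log(T\rho n)$;
\item[(b)] $\err(v,p)\le\exp(-C_1d/n^2)$ for every $R$, if $\mathrm{SNR}\le n^{100}$.
\end{itemize}
\end{theorem}

Any fixed exponent could replace $100$. The bound in \cite[Theorem~8]{M} is $\eta+\exp(-\Omega(d/n^2))$ plus a nonnegative term, so it follows from the next statement.

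\begin{corollary}\label{cor:mm}
Let Assumption~\ref{as:mm} hold and let $R\ge C\varphi\log(T\rho n)$. Suppose that at least one of the following is true: $\mathrm{SNR}\le n^{100}$; condition~\eqref{star} holds; $\eta=0$; or $C$ may depend on $\delta$. Then, with probability at least $1-\delta$, every solution of \eqref{mm} interpolates and has test error at most $\eta+\exp(-C_1d/n^2)$.
\end{corollary}

The minimum-norm result \cite[Theorem~10]{M} needs no qualification, and its threshold can be made explicit.

\begin{theorem}\label{thm:mn}
Under Assumption~\ref{as:mm}, the following holds with probability at least $1-\delta$. For every $\bar\gamma\ge(T\rho n)^8$, each minimizer of $\|v\|^2+\|p\|^2$ among pairs of margin at least $\bar\gamma$ interpolates and has $\err(v,p)\le\exp(-C_1d/n)$.
\end{theorem}

Below the SNR threshold, overfitting is harmful.

\begin{theorem}\label{thm:harm}
Let $T=2$, $n\ge C\log(1/\delta)$, $d\ge Cn$, $\rho\le\sqrt{d/(Cn)}$ and $R\ge C\sqrt{n/d}\,\log(2+\rho)$. With probability at least $1-\delta$, every solution of \eqref{mm} interpolates and has $\err(v,p)\ge1/5$.
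\end{theorem}

In \cite[Theorem~12]{M} the bound is $1/16$, and the condition on $R$ contains the negative factor $\log(n\rho/d)$. We read that factor in absolute value, and it is then at least $\log(2+\rho)$.

\section{Proof Ideas}\label{sec:ideas}

On a fresh noise token, the score and the logit are Gaussian with standard deviations $\|v_\perp\|$ and $\|p_\perp\|$. Hence generalization follows from a lower bound on the single quantity $a_ke^{\ip p{\mu_k}}$.

\subsection{Ideas for Section~\ref{sec:gd}}

Both gradients are evaluated at uniform attention. After one step, the loss derivative is essentially the indicator of $\cN$. Each iterate is therefore a combination of tokens with known coefficients. Its inner product with a signal is an average of coefficients, and its inner product with a noise token is essentially one coefficient.

\subsection{Ideas for Section~\ref{sec:mm}}

Let $(v,p)$ be optimal with margin $\gamma$. In each cluster, some clean sample has small noise scores and small noise logits. In particular $a_k>\gamma$. Now lower $a_k$ to $\gamma$ and keep $v_\perp$. Every sample still has a token of score at least $\gamma$, and a new attention vector selects these tokens up to an exponentially small error. By optimality, the norm saved is exponentially small, and hence so is $a_k-\gamma$. The clean sample found above can then reach margin $\gamma$ only by attending almost entirely to its signal. Since its noise logits are small, $\ip p{\mu_k}$ is large.

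\section{Conclusion}

The benign overfitting theorems of \cite{M} follow from a singular value bound, label counts and a Gaussian tail bound. In the max-margin case there is no need to know which noise tokens the optimum selects. The argument does use the exact orthogonality of signal and noise, and it would be interesting to remove it.

\appendix
\section{Appendix}

Let $\Xi$ be the matrix whose rows are the $n(T-1)$ training noise tokens, and let $G=\Xi\Xi^\top/d$. We use two lemmas, both proved in Appendix~\ref{app:supp}.

\begin{lemma}[Good training set]\label{lem:good}
Let $n\ge C\log(1/\delta)$ and $d\ge Cn$. With probability at least $1-\delta/2$, for $k=1,2$:
\begin{itemize}
\item[(G1)] $\|G-I\|_{\mathrm{op}}\le7\sqrt{nT/d}\le1/2$;
\item[(G2)] $|\cN|\le\eps^2n$ and $\big||\cC_k|-n/2\big|\le\eps^2n$, provided $\eta\le1/C$;
\item[(G3)] $\big||\cN_k|-\eta n/2\big|\le\eps^2d\varphi^2$, provided \eqref{star} holds.
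\end{itemize}
\end{lemma}

\begin{lemma}[Test error]\label{lem:test}
Let $t>0$. If $a_ke^{\ip p{\mu_k}}>(T-1)\,t\|v_\perp\|\,e^{t\|p_\perp\|}$ for $k=1,2$, then $\err(v,p)\le e^{-t^2/(2T)}$.
\end{lemma}

In Appendices~\ref{app:gd} and~\ref{app:mm} we work on the event of Lemma~\ref{lem:good}.

\subsection{Proofs for Section~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Put $B=\beta\rho^2/T$, $D=(1+2\theta)B/(4T)$ and $\Lambda=BDh$. Let $\alpha=0.05$ if $\beta\le1.01z$, and $\alpha=0.1$ otherwise. The step size was chosen so that $\Lambda=2.005(\beta/z)^2\log c_\rho$. Hence
\begin{equation}\label{Lam}
2.005\log c_\rho\le\Lambda\le(2+\alpha-0.004)\log c_\rho .
\end{equation}
Note that $B^2\ge1/h$ and $\eps^2(\eta+\theta)\le\eps h\le\eps^2$. In particular, (G3) gives $|\cN_k|/n=\eta/2+O(\eps h)$.

\emph{Reading off an iterate.} Let $w=\frac\beta{nT}\sum_{i,\tau}w_{i\tau}x_{i\tau}$ with all $|w_{i\tau}|\le W$. The vector $\omega$ of its noise coefficients has norm at most $W\sqrt{nT}$. We have $\Xi w=\theta B\,G\omega$ and $w_\perp=\theta B\,\Xi^\top\omega/d$. By (G1), $\|(G-I)\omega\|\le7nTW/\sqrt d\le\eps^2W$. Therefore
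\begin{equation}\label{read}
\ip w{\mu_k}=\frac Bn\sum_{i\in\cC_k\cup\cN_k}w_{i1},\qquad
\ip w{\xi_{i\tau}}=\theta B\big(w_{i\tau}+O(\eps^2W)\big),\qquad
\|w_\perp\|=O\big(\theta BW\sqrt{n/d}\big).
\end{equation}
Since $v_0=0$, we have $p_1=0$, so both gradients are taken at uniform attention. Let $\sigma_{i\tau}$ be the scores under $v_1$, let $m_i=\frac1T\sum_\tau\sigma_{i\tau}$, and let $g_i=1/(1+e^{m_i})$. Differentiating the loss gives the coefficients $w_{i\tau}$ of the iterates:
\begin{equation}\label{coef}
v_1:\ \ y_i/2,\qquad\qquad v_2:\ \ y_i(1/2+g_i),\qquad\qquad p_2:\ \ g_i(\sigma_{i\tau}-m_i).
\end{equation}

\emph{The first step.} By \eqref{read} and (G2),
\[
\sigma_{i1}=\pm B\big(\tfrac14+O(\eps^2)\big),\qquad \sigma_{i\tau}=\theta B\big(\tfrac12+O(\eps^2)\big)\quad(\tau\ge2),
\]
with sign $+$ on $\cC$ and $-$ on $\cN$. As $(T-1)\theta\le1/36$, we get $\pm m_i\ge B/(5T)$. Since $e^{-B/(5T)}=O(B^{-4})=O(h^2)$, it follows that $g_i=\ind+O(\eps h)$.

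\emph{Attention.} The coefficients of $p_2$ are thus $O(\eps hD)$ on clean samples. On noisy samples they are $D(1+O(\eps^2))$ for $\tau\ge2$, and $-(T-1)D(1+O(\eps^2))$ for $\tau=1$. By \eqref{read},
\begin{equation}\label{logits}
-\ip{p_2}{\mu_k}=\frac\Lambda h\Big(\frac{(T-1)\eta}2+O(\eps h)\Big),\qquad
\ip{p_2}{\xi_{i\tau}}=\frac\Lambda h\big(\theta\,\ind+O(\eps h)\big).
\end{equation}
Add these and use \eqref{Lam}. The gap $\ip{p_2}{\xi_{i\tau}-x_{i1}}$ is at most $\Lambda(1+O(\eps))\le2.1\log c_\rho$ on $\cC$, and at least $\Lambda(1-O(\eps))\ge2\log c_\rho$ on $\cN$. This proves the third item.

\emph{Interpolation.} For $v_2$, \eqref{read} gives $a_k=B(\frac14+O(\eps^2))\in[B/5,B/3]$, and noise scores $\theta B(\frac12+\ind+O(\eps^2))$. All scores of a clean sample are therefore positive. For a noisy sample,
\[
y_if(X_i;v_2,p_2)/s_{i1}\ge-B/3+c_\rho^2\,\theta B>0.
\]

\emph{Test error.} Take $t=\eps^2c_\rho^{-\alpha}\sqrt{d/n}$. By \eqref{read} and $\theta BD\le\Lambda/\eps$,
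\[
t\|(v_2)_\perp\|=O(\eps^2)\,Bc_\rho^{-2-\alpha},\qquad t\|(p_2)_\perp\|=O(\eps)\,\Lambda.
\]
By \eqref{logits} and \eqref{Lam}, $a_k\exp\big(\ip{p_2}{\mu_k}-t\|(p_2)_\perp\|\big)\ge\frac B5e^{-\Lambda(1+O(\eps))}\ge\frac B5c_\rho^{-2-\alpha}$. Lemma~\ref{lem:test} applies and gives $\err(v_2,p_2)\le\exp\big(-\eps^4d/(2Tnc_\rho^{2\alpha})\big)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:mm}}\label{app:mm}

Let $\Gamma(R)$ be the value of \eqref{mm} for $r=1$. By linearity in $v$, any pair with $\|p\|\le R$ has margin at most $\|v\|\Gamma(R)$. If $\Gamma(R)>0$, solutions have $\|v\|=r$, and we may take $r=1$.

By (G1), any prescribed inner products $\ip w{\mu_k}=b_k$ and $\Xi w=\omega$ are attained by
\begin{equation}\label{interp}
w=\frac{b_1\mu_1+b_2\mu_2}{\rho^2}+\frac{\Xi^\top G^{-1}\omega}d,\qquad \|w\|^2\le\frac{b_1^2+b_2^2}{\rho^2}+\frac{2\|\omega\|^2}d .
\end{equation}
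In particular, norm $3\psi$ suffices for the values $\pm1$ on the signals, $\pm2$ on one noise token of each noisy sample, and $0$ on all other noise tokens. Take such a head with $a_1=a_2=1$ and score $2$ on the chosen tokens. With $p=0$ it has margin $1/T$, so
\begin{equation}\label{Gam}
\Gamma(R)\ge\frac1{3T\psi}.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:mm} and Corollary~\ref{cor:mm}}

By Assumption~\ref{as:mm} and (G2), $\psi\le2\eps\sqrt{n/d}$. Hence
\[
\lambda:=\sqrt{12d/n}\le\frac1{8T\psi}.
\]
Put $\kappa=Tn\rho\psi$ and $R_0=18\psi\log\kappa$. Note that $Tn\le\kappa\le T\rho n$.

\begin{lemma}[A typical clean sample]\label{lem:typ}
If $\|v\|=1$ and $(v,p)$ has margin $\gamma\ge1/(4T\psi)$, then for $k=1,2$,
\[
(a_k-\gamma)\,e^{\ip p{\mu_k}}\ge\frac\gamma2\,e^{-\lambda\|p\|}.
\]
\end{lemma}

\begin{proof}
Write $p=\|p\|u$ with $\|u\|=1$. By (G1), $\|\Xi v\|^2+\|\Xi u\|^2\le4d$. Since $|\cC_k|\ge n/3$, some $i\in\cC_k$ contributes at most $\lambda^2$ to this sum. Its noise scores are at most $\lambda\le\gamma/2$, and its noise logits are at least $-\lambda\|p\|$. Insert these bounds into its margin constraint $\sum_\tau e^{\ip p{x_{i\tau}}}\big(y_i\ip v{x_{i\tau}}-\gamma\big)\ge0$.
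\end{proof}

\begin{lemma}[Comparison]\label{lem:ex}
Let $R\ge R_0$ and $L=R/(3\psi)$. Suppose that $\|v\|=1$, $\|p\|\le R$, and $(v,p)$ has margin $\gamma\ge(1-e^{-L})\Gamma(R)$. Then $\err(v,p)\le\exp\big(-1/(32T^5\psi^2)\big)$.
\end{lemma}

\begin{proof}
We have $e^L\ge\kappa^6$, so $\gamma\ge1/(4T\psi)$ by \eqref{Gam}. Lemma~\ref{lem:typ} gives $a_k>\gamma$. Each noisy sample thus has a negative signal score, and so it has a noise token of score at least $\gamma$. Choose one such token in each noisy sample.

Let $v'$ be obtained from $v$ by lowering $a_1$ and $a_2$ to $\gamma$ and keeping $v_\perp$. Then
\begin{equation}\label{save}
\|v'\|^2=1-\sum_{k}(a_k^2-\gamma^2)/\rho^2 .
\end{equation}
Let $p'$ have logit $L$ on the signals, $2L$ on the chosen tokens, and $0$ on all other noise tokens. By \eqref{interp} we can take $\|p'\|\le3\psi L=R$.

Under $(v',p')$, every sample has a token of score at least $\gamma$ whose logit exceeds the others by at least $L$. All tokens have norm at most $\rho\sqrt n$, and $2T\rho\sqrt n\le\kappa\gamma$ because $n$ is large. The margin of $(v',p')$ is therefore at least
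\[
\gamma-2T\rho\sqrt n\,e^{-L}\ \ge\ (1-\kappa e^{-L})\gamma\ \ge\ (1-2\kappa e^{-L})\Gamma(R).
\]
It is also at most $\|v'\|\Gamma(R)$, so $\|v'\|^2\ge1-4\kappa e^{-L}$. By \eqref{save} and $\rho\le\kappa\gamma/2$,
\[
a_k-\gamma\le\frac{a_k^2-\gamma^2}{2\gamma}\le\frac{2\kappa\rho^2e^{-L}}\gamma\le\frac\gamma2\,\kappa^3e^{-L}\le\frac\gamma2\,e^{-L/2}.
\]
Since $\lambda R\le L/4$, Lemma~\ref{lem:typ} now gives $\ip p{\mu_k}\ge L/4$. For $t=1/(4T^2\psi)$ we have $a_k>Tt$ and $tR\le L/4$, so Lemma~\ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Interpolation follows from \eqref{Gam}. For $R\ge R_0$, both error bounds follow from Lemma~\ref{lem:ex}. This proves (a), because $\kappa\le T\rho n$.

It remains to prove (b) for $R<R_0$. Here $\kappa\le n^{102}$, so $\lambda R=O(\eps)\log n\le\frac14\log n$. Take $t=\sqrt d/n\le\lambda$. By Lemma~\ref{lem:typ},
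\[
a_ke^{\ip p{\mu_k}}\ge\frac{n^{-1/4}}{8T\psi}\ge T\sqrt d\,n^{-3/4}\ge Tt\,e^{tR},
\]
and Lemma~\ref{lem:test} applies again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mm}]
If $\mathrm{SNR}\le n^{100}$, use (b). Otherwise use (a), for which $\psi\le C\varphi/18$ suffices. Under \eqref{star} this follows from (G3), and if $\eta=0$ then $\psi=\varphi$. In general $\mathbb E\psi^2=\varphi^2$, so by Markov's inequality it fails with probability at most $(18/C)^2$. This is at most $\delta/2$ if $C$ may depend on $\delta$, and Lemma~\ref{lem:good} uses only the other $\delta/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:mn}}

The problem is feasible by \eqref{Gam}. Let $(v,p)$ be a minimizer, $R=\max(\|p\|,R_0)$ and $\Gamma=\Gamma(R)$. A solution of \eqref{mm} with $r=\bar\gamma/\Gamma$ is feasible, so
\[
\|v\|^2\le\bar\gamma^2/\Gamma^2+R^2-\|p\|^2.
\]
If $R=\|p\|$, then $(v/\|v\|,p)$ has margin at least $\Gamma$. Otherwise $R=R_0$ and $\|v\|\le\bar\gamma/\Gamma+R_0$, so this margin is at least $(1-\Gamma R_0/\bar\gamma)\Gamma$. Here $\Gamma R_0\le\rho\sqrt n\,R_0\le\kappa^2$ and $\bar\gamma\ge\kappa^8$, which gives $\Gamma R_0/\bar\gamma\le\kappa^{-6}=e^{-R_0/(3\psi)}$. In both cases Lemma~\ref{lem:ex} applies. \qed

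\subsubsection{Proof of Theorem~\ref{thm:harm}}

A head with signal scores $0$ and noise scores $1$ has margin $1/2$ at $p=0$. By \eqref{interp}, $\Gamma:=\Gamma(R)\ge\sqrt{d/(8n)}>\rho$. Let $(v,p)$ be optimal with $\|v\|=1$. Its signal scores are below $\Gamma$, so all its noise scores are at least $\Gamma$.

Put $L=R\sqrt{d/(2n)}$. By \eqref{interp}, some $p'$ with $\|p'\|\le R$ has signal logits $0$ and noise logits $L$. The pair $(v_\perp,p')$ has margin at least $(1-e^{-L})\Gamma$. Hence $\|v_\perp\|\ge1-e^{-L}\ge1/2$ and $|a_k|\le2\rho e^{-L/2}$. Also $\ip p{\mu_k}\le R\rho\le L/4$, so
\[
|a_k|e^{\ip p{\mu_k}}\le2\rho e^{-L/4}\le1/10.
\]
A fresh noise token $\xi$ has $|\ip v\xi|>1/10$ with probability at least $4/5$. By the symmetry $\xi\mapsto-\xi$, it has both this property and $\ip p\xi\ge0$ with probability at least $2/5$. The prediction is then the sign of $\ip v\xi$, which is independent of $\tilde y$. Thus $\err(v,p)\ge1/5$. \qed

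\subsection{Supplementary Lemmas}\label{app:supp}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We use \cite[Theorem~II.13]{DS}: for $m\le N$, with probability at least $1-2e^{-u^2/2}$, all $m$ singular values of an $m\times N$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt N$. Take $m=n(T-1)$, $N=d-2$ and $u=\sqrt m$. The singular values of $\Xi$ then lie within $3\sqrt m$ of $\sqrt d$, which gives (G1), except with probability $2e^{-n/2}$.

By Hoeffding's inequality, each bound in (G2) fails with probability at most $2e^{-\eps^4n/2}$. The binomial variable $|\cN_k|$ has mean $\eta n/2$ and variance at most $d\varphi^2/2$. By Bernstein's inequality, each bound in (G3) fails with probability at most $2e^{-\eps^4d\varphi^2/2}$. The total is at most $12\,\delta^{\eps^4C/2}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
An error in cluster $k$ means that $a_ke^{\ip p{\mu_k}}\le Z$, where $Z=-\tilde y\sum_{\tau\ge2}e^{\ip p{\xi_\tau}}\ip v{\xi_\tau}$. This requires $\ip p{\xi_\tau}>t\|p_\perp\|$ or $-\tilde y\ip v{\xi_\tau}>t\|v_\perp\|$ for some $\tau$. Each of these events has probability at most $\frac12e^{-t^2/2}$. An error also requires $Z>0$, and $Z$ is symmetric. With $q=e^{-t^2/(2T)}$ we conclude that $\err(v,p)\le\min(\frac12,Tq^T)\le q$.
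\end{proof}

\subsection{Counterexamples in the Excluded Ranges}\label{app:counter}

Nothing above depends on this subsection. It shows that Theorems~5 and~8 of \cite{M} fail as printed when $C$ depends only on $T$. Fix $T=2$, any large $C$, and any function $c_\beta(\eta,c_\rho,T)>0$. Write $\xi_i$ for the noise token of sample $i$. For fixed $n$, $G\to I$ in probability as $d\to\infty$. In this subsection, implicit constants may depend on all parameters held fixed.

\paragraph{GD without \eqref{star}.} Take $n=2q+6$ large, $\eta=\delta=1/n$, $\theta\le1/(3n)$ and $\beta=z$. With probability $\Omega(n^{-1/2})>2\delta$,
\[
(|\cC_1|,|\cN_1|,|\cC_2|,|\cN_2|)=(q+1,\,1,\,q+2,\,2).
\]
Let $d\to\infty$. Then $B$ is fixed and the logits of $p_2$ are continuous in $G$, so we compute at $G=I$. Under $v_1$ we have $a_1=a_2=Bq/(2n)$, which exceeds the common noise score $\theta B/2$. By \eqref{coef}, the coefficients of $p_2$ are $(P,-P)$ on all clean samples and $(-Q,Q)$ on all noisy samples, for some $P,Q>0$. The gap $\ip{p_2}{\xi_i-x_{i1}}$ equals
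\[
\tfrac Bn\big[(1+n\theta)Q-(q+1)P\big]\ \text{ on }\cN_1,\qquad \tfrac Bn\big[2Q-(q+2+n\theta)P\big]\ \text{ on }\cC_2 .
\]
The second value is at least $3/2$ times the first. The attention bounds require the first to be at least $2\log c_\rho$ and the second to be at most $2.1\log c_\rho$, which is impossible.

\paragraph{The exponent $0.1$ for very large $c_\rho$.} Fix $\delta=1/10$, $\eta\in(0,1/C]$ and a large $n$, so that \eqref{star} holds. Let $c_\rho\to\infty$ with $d=\lceil c_\rho^{0.12}\rceil$. Suppose the printed theorem holds at both $\beta=z$ and $\beta=1.02z$. We can then choose training sets on which both conclusions hold, $G\to I$, and $|\cC_1|>|\cN_1|\ge1$. Along a subsequence, the labels are constant.

By \eqref{read} and \eqref{coef}, all logits are $O(B^2)$, while the noise logits and $\|(p_2)_\perp\|$ are $O(\theta B^2)$. The attention bound on $\cN_1$ forces $B\to\infty$, so $g_i\to\ind$ in cluster~1. At both step sizes, therefore,
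\[
-\ip{p_2}{\mu_1}=(1+o(1))\,B^2\,\frac{|\cN_1|\,(|\cC_1|-|\cN_1|)}{4n^2}.
\]
By the same attention bound, this is at least $(2-o(1))\log c_\rho$ at $\beta=z$. Hence it is eventually at least $2.08\log c_\rho$ at $\beta=1.02z$. At that step size, with probability $1-o(1)$, a test sample from cluster~1 gives its noise token at least $c_\rho^{2.07}$ times the weight of its signal. Its signal score is $O(B)$, and its noise score is a centered Gaussian with standard deviation $\Theta(\theta B/\sqrt d)=\Theta(Bc_\rho^{-2.06})$. The noise term dominates, so $\err\ge1/4-o(1)$. The printed bound tends to $e^{-\sqrt n/2}$, a contradiction.

\paragraph{Max-margin without \eqref{star}, at very large SNR.} Take $\eta n=1/(16C^2)$ and $\delta=\eta n/8$. Fix $n$ large and then $d$ large. With probability greater than $\delta$, (G2) holds, $G$ is as close to $I$ as we wish, and $\cN=\cN_1=\{j\}$ for some $j$. Fix such labels and noise tokens. Let $\rho\to\infty$ with $r=1$ and
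\[
R=C\varphi\log(2\rho n)=(1+o(1))\frac{\log\rho}{4\sqrt d}.
\]
Let $u$ be the unique maximizer of $\min_{i\in\cC_1}\ip u{\xi_j-\xi_i}$ over the unit ball, and let $H\le2\sqrt d$ be the maximum. At $G=I$, $u$ is proportional to $\xi_j-|\cC_1|^{-1}\sum_{i\in\cC_1}\xi_i$. By continuity, $\ip u{\xi_j}>0$ and $b:=\max_{i\in\cC_1}\ip u{\xi_i}=\ip u{\xi_j}-H<0$. Consider
\[
p'=(R-1)\Big(u+\frac{b\mu_1}{\rho^2}\Big)+\frac{2R\sqrt d\,\mu_2}{\rho^2},\qquad v'=-\frac{\xi_j}{\|\xi_j\|}+\frac{6\sqrt d\,(\mu_1-\mu_2)}{\rho^2}.
\]
For large $\rho$ we have $\|p'\|\le R$ and $\|v'\|=1+O(\rho^{-2})$. The signal has weight at least $1/2$ in clean samples and $O(e^{-RH})$ in sample $j$. Since $\rho^{-2}=O(e^{-RH})$, we get $\Gamma(R)\ge\|\xi_j\|-O(e^{-RH})$.

Let $(v,p)$ be optimal with margin $\gamma$, and put $A=a_1e^{\ip p{\mu_1}}$, which is positive by Lemma~\ref{lem:typ}. The constraint of sample $j$ gives $y_j\ip v{\xi_j}\ge\gamma$ and $s_{j1}(a_1+\|\xi_j\|)\le\|\xi_j\|-\gamma$. Hence $v\to-\xi_j/\|\xi_j\|$ and $A=O(e^{\ip p{\xi_j}-RH})$. All clean noise scores are then eventually below $\gamma/2$, so $A\ge\frac\gamma2e^{\ip p{\xi_i}}$ for every $i\in\cC_1$. Together these bounds give $\min_{i\in\cC_1}\ip p{\xi_j-\xi_i}\ge RH-O(1)$. Thus $p/R\to u$ and $A\le e^{R(b+o(1))}\to0$.

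A test sample from cluster~1 is misclassified when $\ip p\xi\ge0$ and $\ip v\xi<-A$. As $\ip u{\xi_j}>0$, the limiting probability of this event is at least $1/4$. So $\err(v,p)\ge1/8-o(1)$. By Fatou's lemma, for large $\rho$ we have $\err(v,p)\ge1/9$ with probability greater than $\delta$. The printed bound on the excess error is arbitrarily small for large $d$, a contradiction.

\end{document}
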